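# A SHORT PROOF OF LOCAL CONVERGENCE FOR ITERATIVELY LEARNING FROM THE BEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iteratively learning from the best (ILFB) repeatedly keeps the samples of smallest loss and refits the model on them. We give a short proof of its main guarantee, local linear convergence for noisy mixed linear regression. The proof *(a)* traps the selected set between two sets defined by fixed thresholds, and *(b)* applies one concentration estimate to a single matrix that records the size, the Gram matrix and the residual correlations of such a set. The argument also locates the next iterate, needs a number of samples linear in the dimension, and shows which constants are possible in the theorem. A separate short argument proves the companion result for Gaussian mixtures.

## 1 INTRODUCTION

Our **starting point** is Theorem 1 of Shen & Sanghavi (2018). It says that if an iterate is sufficiently closer to one component of a regression mixture than to the others, then a step of ILFB contracts its error, up to a term proportional to the noise level.

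The difficulty is that sorting makes the selected samples dependent, and correlates their features with their noise. The original proof splits the error into three terms. It uses a sub-gamma inequality for order statistics, a lemma counting wrongly selected samples, a smallest-eigenvalue lemma, and separate estimates for the contamination and the noise. We replace all five with one estimate for sums of independent variables.

**Main idea**    Attach to each feature vector its current residual and a constant, forming $v_i=(\mathbf x_i,r_i,1)$. The matrix $\sum_{i\in R}v_iv_i^\top$ contains both sides of the normal equations for a set $R$, and its last entry is $|R|$. It also increases with $R$ in the positive semidefinite order. For a fixed threshold on $|r_i|$, it is a sum of independent matrices and concentrates. Take two nearby thresholds. The last entry shows that the selected set lies between the two threshold sets, and monotonicity then controls its whole matrix. What remains is to solve a linear system that is a rank-one perturbation of the identity.

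### RESULTS AND OUTLINE

Section 3 recalls the algorithm. The results follow, with proofs in the appendices.

**(1) Mixed linear regression (Section 4):** We prove the convergence theorem under its original conditions (C1) and (C2). Apart from elementary Gaussian calculations, the proof imports only the standard net bound for the norm of a symmetric matrix.

**(2) Gaussian mixture model (Section 5):** We also prove Theorem 2 of the same paper, and find that its contraction term can be dropped. This part is independent of the first.

Section 6 discusses what the argument does and does not give.

## 2 RELATED WORK

**Iterative trimming**    The closest proofs are the original one and its two successors. Shen & Sanghavi (2019a) again bound separately the Gram matrix, the wrongly selected samples and the noise. Shen & Sanghavi (2019b) allow adversarial corruptions and reuse of samples, but no stochastic noise. Like Bhatia et al. (2015), both successors rely on eigenvalue bounds that hold for all subsets of a given size. Liu et al. (2026) prove sharp bounds of that kind using Gaussian quantiles and truncated second moments, which also appear below. We need no bound that is uniform over subsets.

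**Mixed linear regression**    Computing Gaussian second moments on a selection region, with fresh samples at each step, goes back at least to Yi et al. (2014). Comparing an empirical update with a deterministic one is the approach of Balakrishnan et al. (2017) and Chandrasekher et al. (2021). We borrow both ideas. In those algorithms each sample is weighted on its own, whereas ILFB ranks it against the others.

**Classical robust statistics**    Least squares after trimming preliminary residuals was studied by Ruppert & Carroll (1980). Johansen & Nielsen (2013) analyze the iterated Huber-skip estimator in fixed dimension. The factor $1-\kappa$ below is the Gaussian case of the contraction coefficient in that theory. Bracketing a sample quantile between deterministic values is also classical (see Bahadur, 1966), and our concentration step is the usual Bernstein and net argument (Vershynin, 2012). Our contribution is to apply the bracketing to the augmented matrix, so that this one step suffices.

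## 3 ITERATIVELY LEARNING FROM THE BEST (ILFB)

Fix a fraction $\tau$ such that $k=\tau n$ is a positive integer. Given $n$ samples and an iterate $\theta_t$, one step of ILFB does the following.

1. Let $S_t$ index the $k$ samples with the smallest losses at $\theta_t$, breaking ties arbitrarily.
2. Let $\theta_{t+1}$ minimize the total loss over $S_t$.

As in the original analysis, each step uses fresh samples. We therefore condition on $\theta_t$ and treat it as fixed.

In both models, $[n]$ is partitioned into fixed sets $S^1,\dots,S^m$ with $|S^l|=\tau_l^\star n$, and component $l$ has parameter $\theta^{(l)}\in\mathbb R^d$. For the target component $j$, write
$$q=\tau/\tau_j^\star,\qquad \Delta=\|\theta_t-\theta^{(j)}\|.$$
Norms are Euclidean for vectors and spectral for matrices.

## 4 ILFB FOR MIXED LINEAR REGRESSION

**Algorithm**    The loss is $(y-\mathbf x^\top\theta)^2$, so refitting is ordinary least squares on $S_t$.

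**Statistical setting**    Let $d\ge2$. For $i\in S^l$,
$$y_i=\mathbf x_i^\top\theta^{(l)}+\epsilon_i,\qquad \mathbf x_i\sim\mathcal N(0,I_d),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),$$
with all features and noises independent. We do not need the original assumption that the $\theta^{(l)}$ have unit norm.

**Constants**    The original theorem leaves its constants unspecified, and its proof treats $q$ as a constant (Lemma 5 there). We make the choices explicit. For $g\sim\mathcal N(0,1)$, define $a_p$ by $\mathbb P(|g|\le a_p)=p$, and put
$$\kappa=\mathbb E\big[g^2\,\big|\,|g|\le a_q\big]\in(0,1),\qquad f(z)=\frac{(1-\kappa)z}{1+\kappa z^2}.$$
Call a pair $c_1\in(0,1)$, $c_2>0$ *admissible* if
$$f(z)<c_1z+c_1+c_2\quad\text{for all }z\ge0.\tag{1}$$
We have $f(z)\le\min\{1/(2\sqrt\kappa),\,(1-\kappa)z\}$. Thus every $c_1$ is allowed when $c_2\ge1/(2\sqrt\kappa)$, and every $c_2$ is allowed when $c_1>1-\kappa$.

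**Theorem 1** (**local linear convergence**; Shen & Sanghavi, 2018, Theorem 1). *For every $c_0>0$ and every admissible pair $(c_1,c_2)$, there are constants $c,c_3>0$ for which the following holds. Assume*

*(C1)* $\tau\le0.99\,\tau_j^\star$;

*(C2)* $\Delta\le C(\tau)\min_{l\ne j}\|\theta_t-\theta^{(l)}\|-\sqrt{1-C^2(\tau)}\,\sigma$, *where* $C(\tau)=\min\{\frac{c_1c_3\tau}{1-\tau},1\}$.

*If $n\ge c\,\frac{d\log d}{c_2^2\tau}$, then with probability at least $1-n^{-c_0}$,*
$$\|\theta_{t+1}-\theta^{(j)}\|\le c_1\|\theta_t-\theta^{(j)}\|+(c_1+c_2)\sigma.$$

The constants depend only on $q,c_0,c_1,c_2$, except that for $\tau<d^{-d}$ one multiplies $c$ by $\log(1/\tau)/(d\log d)$. Appendix A.3 shows that the theorem is false if (1) is strictly reversed at any $z$. It also shows that some dependence on $q$, and on very small $\tau$, is unavoidable.

The proof gives a more precise statement at no extra cost. Let $s_l=(\|\theta_t-\theta^{(l)}\|^2+\sigma^2)^{1/2}$, the standard deviation of a residual from component $l$.

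**Proposition 2** (**the next iterate**). *Assume (C1), let $0<\delta\le\kappa/1000$, and suppose that*
$$s_j\le s_l\quad\text{and}\quad(1-\tau_j^\star)s_j\le\delta\tau s_l\qquad\text{for all }l\ne j.\tag{2}$$
*There is an absolute constant $K$ such that, if $k\ge Kd/\delta^2$, then with probability at least $1-e^{-\delta^2k/K}$,*
$$\big\|\theta_{t+1}-\theta^{(j)}-\rho\,(\theta_t-\theta^{(j)})\big\|\le\frac{400\,\delta}{\kappa}\,s_j,\qquad \rho=\frac{(1-\kappa)\sigma^2}{\sigma^2+\kappa\Delta^2}.\tag{3}$$
*Here $\rho=0$ when $\sigma=0$.*

Condition (C2) implies (2) with $\delta=c_1c_3$. When $1-\tau_j^\star\le\delta\tau$, condition (2) only asks that $\theta^{(j)}$ be a nearest component, whatever the noise level.

## 5 ILFB FOR GAUSSIAN MIXTURE MODEL

**Algorithm**    The loss is $\|\mathbf x-\theta\|^2$, so $\theta_{t+1}$ is the average of the $k$ points nearest to $\theta_t$.

**Statistical setting**    The samples are independent, with $\mathbf x_i\sim\mathcal N(\theta^{(l)},\sigma^2I_d)$ for $i\in S^l$.

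**Theorem 3** (**convergence in one step**). *Assume (C1) and*
$$\Delta\le0.9\min_{l\ne j}\|\theta_t-\theta^{(l)}\|-\gamma\sigma,$$
*where $\gamma=\sqrt{2\log(2(1-\tau)/\tau)}$ if $\tau<1/2$, and $\gamma=0$ otherwise. Then with probability at least $1-e^{-\tau n}$,*
$$\|\theta_{t+1}-\theta^{(j)}\|\le39\,(\sqrt d+11/q)\,\sigma.$$

This gives Theorem 2 of Shen & Sanghavi (2018) with any $c_1$, with $c_2=39(1+11/q)$ and with $c_3=\sqrt2$. The failure probability is at most $n^{-\tau}$ for every $n$, and at most any prescribed $n^{-c_0}$ for large $n$.

## 6 DISCUSSION

The regression proof rests on one **observation**: the selected set is a sublevel set of the absolute residuals, and everything the update depends on is stored in a matrix that is monotone in that set. We close with two remarks.

*(1)* Selection biases the noise. In the normalization of Appendix A.1, a sample from the target component satisfies
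$$\mathbb E\big[\epsilon_i\mathbf x_i\,\big|\,|r_i|\le a_q\big]=b^\star-A^\star u=-(1-\kappa)\sigma^2u.$$
By (8), the sum of $\epsilon_i\mathbf x_i$ over the selected samples therefore has order $n$ when $m=1$ and $\sigma,\Delta>0$. Display (11) of the original proof bounds it by $O(\sigma\sqrt{dn\log n})$, which overlooks this effect. The term $\rho$ accounts for it, and the theorem survives.

*(2)* We use fresh samples to make the two thresholds deterministic. This is the setting of the original theorem. We make no claim about reused samples or adversarial corruptions.

## REFERENCES

R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37, 1966.

S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45, 2017.

K. Bhatia, P. Jain, and P. Kar. Robust regression via hard thresholding. *NeurIPS*, 2015.

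K. A. Chandrasekher, A. Pananjady, and C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective. arXiv:2109.09859, 2021.

S. Johansen and B. Nielsen. Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics*, 1:53–70, 2013.

H. Liu, P. Wang, and L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766, 2026.

D. Ruppert and R. J. Carroll. Trimmed least squares estimation in the linear model. *Journal of the American Statistical Association*, 75, 1980.

Y. Shen and S. Sanghavi. Iteratively learning from the best. Preprint, 2018.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019a. arXiv:1810.11874.

Y. Shen and S. Sanghavi. Iterative least trimmed squares for mixed linear regression. *NeurIPS*, 2019b. arXiv:1902.03653.

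R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

X. Yi, C. Caramanis, and S. Sanghavi. Alternating minimization for mixed linear regression. *ICML*, 2014.

# A LINEAR REGRESSION MODEL

## A.1 PROOF FOR THE UPDATE STEP (PROPOSITION 2)

**A standard fact**    The unit sphere of $\mathbb R^D$ has a subset $\mathcal W$ of at most $9^D$ points such that $\|B\|\le2\max_{w\in\mathcal W}|w^\top Bw|$ for every symmetric $B$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

**Setup**    Let $r_i=y_i-\mathbf x_i^\top\theta_t$, $u_l=\theta^{(l)}-\theta_t$ and $u=u_j$. If $s_j=0$, all selected residuals vanish. Any $k\ge d$ of the features span $\mathbb R^d$ almost surely, so $\theta_{t+1}=\theta_t=\theta^{(j)}$ and we are done. Otherwise rescale the responses, the parameters and $\sigma$ so that $s_j^2=\Delta^2+\sigma^2=1$. Define
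$$v_i=(\mathbf x_i,r_i,1)\in\mathbb R^{d+2},\qquad M(R)=\frac1k\sum_{i\in R}v_iv_i^\top,\qquad R_\pm=\{i\in[n]:|r_i|\le a_{(1\pm4\delta)q}\}.$$
By (C1), $(1+4\delta)q<0.995<\mathbb P(|g|\le3)$, so both thresholds are below $3$.

For $i\in S^l$, Gaussian conditioning gives
$$r_i\sim\mathcal N(0,s_l^2),\qquad \mathbf x_i\mid r_i\ \sim\ \mathcal N\Big(\frac{r_iu_l}{s_l^2},\ I_d-\frac{u_lu_l^\top}{s_l^2}\Big).\tag{4}$$
Here $\|u_l\|\le s_l\le s_l^2$ by (2). So for a unit vector $w$, given $r_i\in[-3,3]$, the variable $w^\top v_i$ is Gaussian with variance at most $1$ and squared mean at most $9+9+1=19$. Hence, whenever $|r_i|\le3$,
$$\mathbb E\big[(w^\top v_i)^2\mid r_i\big]\le20,\qquad \mathbb E\big[e^{(w^\top v_i)^2/80}\mid r_i\big]\le\mathbb E\,e^{(38+2g^2)/80}=e^{19/40}\sqrt{20/19}<2.\tag{5}$$

**Step I: expectations.**    For $i\in S^l$ we have $\mathbb P(|r_i|\le3)\le6/(\sqrt{2\pi}s_l)\le3/s_l$. By (2), the $(1-\tau_j^\star)n$ samples outside $S^j$ therefore contribute at most $3\delta k$ to $\mathbb E|R_\pm|$. The $k/q$ samples in $S^j$ contribute exactly $(1\pm4\delta)k$.

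Let $J=\{i\in S^j:|r_i|\le a_q\}$ and $M^\star=\mathbb E M(J)$. Then $\mathbb E|R_\pm\triangle J|\le4\delta k+3\delta k$. Whether $i$ belongs to $R_\pm\triangle J$ is determined by $r_i$, and membership implies $|r_i|\le3$. The first bound in (5) thus gives
$$\|\mathbb E M(R_\pm)-M^\star\|\le20\cdot7\delta=140\delta.\tag{6}$$

**Step II: concentration.**    Fix $R\in\{R_-,R_+\}$ and a unit vector $w$. The variables $Y_i=(w^\top v_i)^2\,\mathbf 1\{i\in R\}/80$ are independent, and (5) gives $\sum_i\mathbb E(e^{Y_i}-1)\le\mathbb E|R|\le2k$. For $y\ge0$ and $|\lambda|\le1$, the power series shows that $e^{\lambda y}\le1+\lambda y+\lambda^2(e^y-1)$. Taking expectations and using $1+x\le e^x$,
$$\mathbb E\exp\Big(\lambda\sum_i(Y_i-\mathbb EY_i)\Big)\le e^{2\lambda^2k}.$$
Markov's inequality with $\lambda=\pm\delta/640$ gives
$$\mathbb P\Big(\big|w^\top(M(R)-\mathbb EM(R))w\big|>\frac\delta2\Big)=\mathbb P\Big(\Big|\sum_i(Y_i-\mathbb EY_i)\Big|>\frac{\delta k}{160}\Big)\le2e^{-\delta^2k/204800}.$$
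By a union bound over $w\in\mathcal W$ and the two sets,
$$\|M(R_\pm)-\mathbb EM(R_\pm)\|\le\delta\tag{7}$$
except with probability at most $4\cdot9^{d+2}e^{-\delta^2k/204800}$. This is at most $e^{-\delta^2k/K}$ when $K=2\cdot10^6$ and $k\ge Kd/\delta^2$. The rest of the proof is deterministic and assumes (7).

**Step III: the sandwich.**    The last diagonal entry of $M(R)$ is $|R|/k$. So (7) and the expected sizes from Step I give
$$|R_-|\le(1-4\delta+3\delta+\delta)k=k,\qquad |R_+|\ge(1+4\delta-\delta)k\ge k.$$
Since $S_t$ indexes the $k$ smallest values of $|r_i|$, it follows that $R_-\subseteq S_t\subseteq R_+$. Thus $M(R_-)\preceq M(S_t)\preceq M(R_+)$. Both outer matrices are within $141\delta$ of $M^\star$ by (6) and (7), and so
$$\|M(S_t)-M^\star\|\le141\delta.\tag{8}$$

**Step IV: the normal equations.**    The step $h=\theta_{t+1}-\theta_t$ solves $Ah=b$, where
$$A=\frac1k\sum_{i\in S_t}\mathbf x_i\mathbf x_i^\top,\qquad b=\frac1k\sum_{i\in S_t}r_i\mathbf x_i$$
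are blocks of $M(S_t)$. For $i\in S^j$ we have $M^\star=\mathbb E[v_iv_i^\top\mid|r_i|\le a_q]$. By (4), its corresponding blocks are
$$A^\star=I_d-(1-\kappa)uu^\top\succeq\kappa I_d,\qquad b^\star=\kappa u.$$
Now $A^\star u=(\sigma^2+\kappa\Delta^2)u$ and $1-\rho=\kappa/(\sigma^2+\kappa\Delta^2)$. Hence $h^\star=(1-\rho)u$ solves $A^\star h^\star=b^\star$, and $\|h^\star\|\le1$. Subtracting the two systems gives
$$A(h-h^\star)=(b-b^\star)-(A-A^\star)h^\star.$$
By (8), the right side has norm at most $282\delta$, and $A\succeq(\kappa-141\delta)I_d$. Therefore
$$\|h-h^\star\|\le\frac{282\,\delta}{\kappa-141\delta}\le\frac{400\,\delta}{\kappa}.$$
Since $h-h^\star=\theta_{t+1}-\theta^{(j)}-\rho(\theta_t-\theta^{(j)})$, undoing the rescaling gives (3). ∎

## A.2 PUTTING THINGS TOGETHER (THEOREM 1)

By (1), the continuous function $(c_1z+c_1+c_2-f(z))/(1+z)$ is positive on $[0,\infty)$, and it tends to $c_1$. It therefore has a lower bound $\eta\in(0,c_1]$. Set $\delta=\kappa\eta/1000$ and $c_3=\delta/c_1$.

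**Separation**    Write $C=C(\tau)$. Condition (C2) says that $\Delta+\sqrt{1-C^2}\,\sigma\le C\|u_l\|$ for $l\ne j$. Square, drop the cross term and add $C^2\sigma^2$ to get $s_j\le Cs_l$. This implies (2), because $C\le1$ and $(1-\tau_j^\star)C\le(1-\tau)C\le\delta\tau$.

**Sample size**    Let $L=\max\{d\log d,\log(1/\tau)\}$, which equals $d\log d$ unless $\tau<d^{-d}$. If $k\ge cL/c_2^2$ with $c$ large enough in terms of $\delta,c_0,c_2$, then $k\ge Kd/\delta^2$ and
$$\delta^2k/K\ge c_0(\log k+L)\ge c_0\log n.$$
So (3) holds with probability at least $1-n^{-c_0}$.

**Contraction**    Since $s_j\le\Delta+\sigma$, (3) gives
$$\|\theta_{t+1}-\theta^{(j)}\|\le\rho\Delta+\eta(\Delta+\sigma)\le c_1\Delta+(c_1+c_2)\sigma.$$
For $\sigma>0$, the last inequality is the definition of $\eta$ at $z=\Delta/\sigma$, because $\rho\Delta=\sigma f(z)$. For $\sigma=0$, it follows from $\rho=0$ and $\eta\le c_1$. ∎

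## A.3 REMARKS ON THE CONSTANTS

These remarks are not needed for the proof.

**Uniform choices**    If $c_2\ge1/(2\sqrt\kappa)$, we may take $\eta=c_1$, so the single value $c_3=\kappa/1000$ serves for every $c_1$. If $c_1>1-\kappa$, we may take $\eta=c_1-(1-\kappa)$, so the same $c$ and $c_3$ serve for every $c_2\in(0,1]$.

**Condition (1) is necessary, up to equality**    Suppose that $f(z)>c_1z+c_1+c_2$ for some $z$. Take two distinct unit vectors as components, and take $\Delta=z\sigma$. For any $c_3,\delta>0$, both (C2) and (2) hold once $\sigma>0$ is small enough. For small $\delta$, (3) then gives
$$\|\theta_{t+1}-\theta^{(j)}\|\ge\sigma\big(f(z)-400\delta(1+z)/\kappa\big)>c_1\Delta+(c_1+c_2)\sigma$$
with probability tending to one as $n\to\infty$. Moreover, as $q\to0$ we have $\kappa\to0$ and $f(z)\to z$. Hence no pair with $c_1<1$ works for all $q$.

**Very small $\tau$**    Fix $d,k,q$ and let $n\to\infty$. Take two components as above, put $\theta_t=\theta^{(j)}$, and let $\sigma>0$ decrease so fast that (C2) holds and $S_t\subseteq S^j$ with probability tending to one. Then $(\theta_{t+1}-\theta^{(j)})/\sigma$ converges in law to the least squares coefficient of $k$ trimmed Gaussian noises on independent Gaussian features. This law has unbounded support, so the failure probability does not tend to zero. The probability $1-n^{-c_0}$ therefore requires $\tau n$ to grow as $\tau\to0$.

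# B GAUSSIAN MIXTURE MODEL

*Proof of Theorem 3.* For $i\in S^l$, write $\mathbf x_i=\theta^{(l)}+\sigma\xi_i$ with $\xi_i$ standard Gaussian. Put $D_l=\|\theta^{(l)}-\theta_t\|$ and $e_i=\|\mathbf x_i-\theta_t\|-\Delta$. Let $\gamma_i=0$ if $l=j$, and $\gamma_i=\gamma$ otherwise. Then
$$\|\theta^{(l)}-\theta^{(j)}\|\le19(D_l-\Delta)-20\sigma\gamma_i.$$
Indeed, both sides vanish for $l=j$. For $l\ne j$, the left side is at most $D_l+\Delta$, and the hypothesis reads $20\Delta\le18D_l-20\sigma\gamma$. Since $D_l-\Delta\le e_i+\sigma\|\xi_i\|$, we obtain
$$\|\mathbf x_i-\theta^{(j)}\|\le19e_i+20\sigma(\|\xi_i\|-\gamma_i).\tag{9}$$

Let $Z_i=(\|\xi_i\|-\sqrt d-\gamma_i)_+$ and $Z=\sum_{i=1}^nZ_i$. The set $S_t$ minimizes $\sum e_i$ among sets of size $k$, and $e_i\le\sigma\|\xi_i\|$ on $S^j$. Comparing $S_t$ with any $k$ elements of $S^j$ gives $\sum_{i\in S_t}e_i\le\sigma(k\sqrt d+Z)$. Averaging (9) over $S_t$ now yields
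$$\|\theta_{t+1}-\theta^{(j)}\|\le39\,\sigma(\sqrt d+Z/k).$$

Gaussian concentration gives $\mathbb P(\|\xi_i\|>\sqrt d+a)\le e^{-a^2/2}$ for $a\ge0$ (Vershynin, 2012, Proposition 5.34). Hence
$$\mathbb Ee^{Z_i}-1\le\int_0^\infty e^{y-(y+\gamma_i)^2/2}\,dy\le5e^{-\gamma_i^2/2}.$$
The choice of $\gamma$ ensures that $\sum_ie^{-\gamma_i^2/2}\le k/q+k\le2k/q$. By independence, $\mathbb Ee^Z\le e^{10k/q}$. Markov's inequality gives $Z\le11k/q$ with probability at least $1-e^{-k}$. ∎
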